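# Strategic Classification with Arbitrary Costs and the Role of the Weaker Side

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic classification, users pay to change their features so as to receive the prediction they want. Guarantees usually restrict these costs, since with arbitrary personal costs even halfplanes cannot be learned. We show that it suffices to restrict one side of the population. Call a user *aligned* if she wants her true label, and *opposed* otherwise. If the users on either side have at most $k$ affordable options each, the other side may have arbitrary costs. Classes of VC dimension $d$ are then learnable from $O(d\log(k/\varepsilon)/\varepsilon)$ examples in the realizable case and $O(d\log(2k)/\varepsilon^2)$ in the agnostic case. Both bounds are tight and need no margin, and they hold although the strategic VC dimension can be infinite. For linear classifiers, the output is itself linear. This rests on a characterization of max-margin learning under aligned incentives: the strategic SVM generalizes under all costs exactly when its regularizer is a polyhedral norm. The 1-norm attains the optimal rate, while the 2-norm can fail at every sample size.

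## 1 Introduction

People who are classified by a model can often change the inputs it sees. What they can change, and at what price, depends on their skills and circumstances. Strategic classification (Hardt et al., 2016) asks how to learn a model that is accurate after these changes.

Existing answers leave little room for differences between users. They assume that everyone shares a norm, that everyone has few options, or that one formula describes all costs. Some assumption is needed: with personal costs, linear classifiers in the plane already have infinite strategic VC dimension (Sundaram et al., 2021).

Levanon and Rosenfeld (2022) directed attention to another property of users, namely what they want. They observed that users of a prediction service want correct predictions, just as the system does. They designed a max-margin method for such *aligned incentives*, and argued that alignment can help generalization. This suggests a basic question: can incentives take the place of assumptions on costs?

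We show that they can, and determine to what extent. We begin with aligned users and linear classifiers. Here each user imposes a non-convex constraint of unlimited complexity. Nevertheless, if the strategic SVM is regularized by a polyhedral norm, its solution is determined by $d$ users and one face of the unit ball. It therefore generalizes under all costs. With any other norm it does not (Theorem 1).

We then turn to general populations and general classes. Suppose aligned users have at most $k_{\rm al}$ options and opposed users have at most $k_{\rm op}$. For $k_{\rm al}\ge2$, the worst-case sample complexity over classes of VC dimension $d$ is

$$
\Theta\!\left(\frac{d\log(k/\varepsilon)}{\varepsilon}\right)\ \text{(realizable)},\qquad
\Theta\!\left(\frac{d\log(2k)}{\varepsilon^2}\right)\ \text{(agnostic)},\qquad k=\min\{k_{\rm al},k_{\rm op}\}
$$

(Theorems 2 and 3). The larger of the two numbers plays no role and may be infinite. We end with users who are unsure of their own labels, for whom we find the exact price of uniform noise.

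### 1.1 Related work

Zhang and Conitzer (2021) and Sundaram et al. (2021) bound sample complexity by the VC dimension of the class induced by user responses. Cohen et al. (2024) obtain the rates $\tilde O(d\log K/\varepsilon)$ and $\tilde O(d\log K/\varepsilon^2)$, where $K$ is the *largest* number of options of any user. Sabato and Tishby (2012) give related bounds for multiple-instance learning. Filmus et al. (2026) allow infinitely many options when both the class and the costs are definable over $\mathbb R_{\exp}$. All of these results rest on uniform convergence, which fails in our setting.

When all users are opposed, the problem is adversarially robust learning. Montasser et al. (2019) proved that VC classes are robustly learnable, and Montasser (2026) and Hanneke and Shaeiri (2026) obtained optimal rates. This is our case $k_{\rm al}=1$, and we use it as a tool. Their learners take majority votes. Voting does not directly serve an aligned user, who may need a different modification for each voter.

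Our linear results relate to scenario optimization. There, Helly's theorem gives sample bounds for convex constraints (Calafiore and Campi, 2005), while the general non-convex theory certifies a solution after it has been found (Campi et al., 2018). Our constraints are complements of convex sets. The idea of solving such programs by reversing a few inequalities goes back to Ueing (1972). We prove a version that needs no smoothness or general position, and use it for sample compression (Littlestone and Warmuth, 1986).

## 2 Strategic Classification with Arbitrary Costs

### 2.1 Users and reach sets

We use the general-preference model of Sundaram et al. (2021), in the form given by Levanon and Rosenfeld (2022). A user has features $x\in\mathcal X$, a label $y\in\{\pm1\}$, and a desired prediction $z\in\{\pm1\}$. Facing a classifier $f$, she reports an $x'$ that maximizes

$$\mathbb 1\{f(x')=z\}-\tfrac12c(x,x'),$$

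and breaks ties in favor of obtaining $z$. Each user may have her own cost $c\ge0$, with $c(x,x)=0$.

The outcome depends on the cost only through the *reach set* $C=\{x':c(x,x')\le2\}$, whose elements we call her options. She receives $z$ if $f$ equals $z$ somewhere on $C$, and $-z$ otherwise. We therefore identify a user with a triple $u=(C,z,y)$, where $C$ is any nonempty set. She is *aligned* if $z=y$ and *opposed* if $z=-y$. The loss is

$$
\ell(f,u)=\begin{cases}\mathbb 1\{f(x')\ne y\text{ for all }x'\in C\}&\text{if $u$ is aligned},\\ \mathbb 1\{f(x')\ne y\text{ for some }x'\in C\}&\text{if $u$ is opposed}.\end{cases}
$$

**Familiar cases.** In adversarial learning, everyone is opposed. In standard strategic classification $z=+1$, so positive users are aligned and negative users are opposed. In the noisy-label model of Levanon and Rosenfeld, $z$ is a noisy copy of $y$.

### 2.2 Learning

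The system observes $m$ independent users from a population $P$. As in the works above, their preferences and costs are known at train time. The goal is to minimize $\operatorname{err}(f)=\mathbb E_P\,\ell(f,u)$. Let $\mathcal P(k_{\rm al},k_{\rm op})$ consist of the populations in which aligned users have $|C|\le k_{\rm al}$ and opposed users have $|C|\le k_{\rm op}$. Either bound may be $\infty$.

Write $h_w(x)=\operatorname{sign}(w^\top x)$, with $\operatorname{sign}(0)=+1$. We consider two settings.

- **VC.** $\mathcal X$ is countable, and $H$ is any class of VC dimension at most $d$, where $d\ge1$.
- **LIN.** $\mathcal X=\{x\in\mathbb R^d:x_d=1\}$, $H=\{h_w:w\in\mathbb R^d\}$, and reach sets are compact. These are halfspaces with an intercept, and their VC dimension is $d$.

The *agnostic sample complexity* is the least $m$ for which some learner, possibly randomized, achieves $\mathbb E\operatorname{err}(\hat f)\le\inf_{h\in H}\operatorname{err}(h)+\varepsilon$ on all populations under consideration. The *realizable* one considers only populations on which some $h\in H$ has zero error. A learner is *proper* if $\hat f\in H$. We make the usual measurability assumptions, and $\lesssim$ hides universal constants.

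## 3 Learning from Aligned Users

In this section all users are aligned, reach sets are compact subsets of $\mathbb R^d$, and classifiers are linear. The best score available to user $u$ is

$$g_u(w)=\max_{x'\in C}\;y\,w^\top x',$$

which is convex in $w$. A population is *strategically separable* if some $w^*$ has $g_u(w^*)>0$ almost surely. Given a norm, the *strategic SVM* solves

$$\min_w\|w\|\quad\text{s.t.}\quad g_{u_i}(w)\ge1\quad\forall i\in[m].\tag{1}$$

For Euclidean costs, $g_u(w)=yw^\top x+2\|w\|_2$. In that case, (1) with the 2-norm is the hard formulation of Levanon and Rosenfeld.

**The problem with curved regularizers.** A short weight vector may rely on an option that all training users happen to share, but that many new users lack. A curved unit ball can be cut by arbitrarily many disjoint caps, and each cap can hold such a coincidence.

**Support users.** A polytope behaves differently. For a proper face $F$ of the unit ball, possibly empty, let $V_F$ be its linear span. Let $\sigma_F$ be the linear functional on $V_F$ that equals $1$ on $F$. Order $V_F$ by comparing the vectors $(\sigma_F(w),w_1,\dots,w_d)$ lexicographically, and denote this order by $\prec_F$.

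**Lemma 1.** *Let $g_1,\dots,g_n:\mathbb R^d\to\mathbb R$ be convex, and let the unit ball of $\|\cdot\|$ be a polytope. Suppose $\{w:g_i(w)\ge1\ \forall i\}$ is nonempty, and let $\hat w$ be its lexicographically first point of least norm. Then there are a proper face $F$ and a set $B\subseteq[n]$ with $|B|\le d$ such that $\hat w$ is the $\prec_F$-largest point of*

$$\{w\in V_F:\ g_i(w)\le1\ \ \forall i\in B\}.\tag{2}$$

Proof in Appendix A.2. In (2), both the inequalities and the direction of optimization are reversed. Solving (1) again on the users in $B$ need not return $\hat w$, but the reversed program does. This gives one half of a characterization.

**Theorem 1.** *Let $d\ge3$, and let $\|\cdot\|$ be a norm on $\mathbb R^d$.*

*(i) Suppose the unit ball is a polytope with $\Phi$ proper faces, counting the empty one. For every strategically separable aligned population and every $m\ge2d$, the lexicographically first solution of (1) satisfies*

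$$\mathbb E\operatorname{err}(h_{\hat w})\le\frac{4\,\big(d\ln(em/d)+\ln(2\Phi)\big)}{m}.$$

*(ii) Suppose the unit ball is not a polytope. For every $m$ there is a strategically separable aligned population on which, with probability at least $1-2^{1-m}$, every solution of (1) has error at least $1/4$.*

Proof in Appendix A.3. For the 1-norm and the $\infty$-norm, $\Phi=3^d$. The resulting rate $d\log(m/d)/m$ is optimal among all learners (Appendix A.7). The 2-norm SVM is optimal without strategic behavior (Bousquet et al., 2020), but here it fails already in $\mathbb R^3$.

## 4 General Populations: Lists and Bounds

We now allow both kinds of users, in either setting. Throughout, $k=\min\{k_{\rm al},k_{\rm op}\}$. For finite $k$ we set $D=2d\lceil\ln 2k\rceil$.

### 4.1 One-sided lists

Linear classifiers can produce all $2^m$ patterns of mistakes on $m$ aligned users. Lemma 1 shows that a short list of classifiers still suffices: any group of users that can be served together is served by a member of the list. This suggests approximating classifiers from one side only.

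**Definition 1.** The *deficit* of $f$ relative to $h$ is $\delta_h(f)=P\big(\ell(f,u)=1,\ \ell(h,u)=0\big)$.

**Lemma 2.** *Let $k<\infty$, and let $t\ge1$ be an integer. There is a rule that maps $tD$ users to a nonempty list $\mathcal L$ of classifiers such that, for all $P\in\mathcal P(k_{\rm al},k_{\rm op})$ and $h\in H$,*

$$\ln|\mathcal L|\lesssim D\ln^2(2t),\qquad \mathbb E\min_{f\in\mathcal L}\delta_h(f)\lesssim\frac{\ln^2(2t)}t.\tag{3}$$

*There is also a rule such that, whenever $\operatorname{err}(h)=0$ or $k=k_{\rm op}$,*

$$\ln|\mathcal L|\lesssim d\ln(2kt),\qquad \mathbb E\min_{f\in\mathcal L}\delta_h(f)\lesssim\frac{d\ln(2kt)}{tD}.\tag{4}$$

*The rules may be randomized. In LIN, their lists consist of linear classifiers.*

Proof in Appendix A.4. In the realizable case it is enough to choose from one list by validation. In the agnostic case this would lose logarithmic factors, so we use lists at several scales.

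**Choosing a classifier.** Fix an integer $J\ge0$, let $n=2^JD$, and take $2n$ users. From prefixes of the first half, build lists $\mathcal L_0,\dots,\mathcal L_J$, where $\mathcal L_j$ satisfies (3) with $t=2^j$. On the second half, let $\widehat{\operatorname{err}}$ be the empirical error, and let $\hat\rho(f,f')$ be the fraction of users on whom the losses of $f$ and $f'$ differ. A *chain* is a sequence $(f_0,\dots,f_j)$ with $j\le J$ and $f_i\in\mathcal L_i$. Its score is

$$\widehat{\operatorname{err}}(f_j)+\sum_{i=1}^j\theta_i\,\hat\rho(f_{i-1},f_i),\qquad\theta_i=\tfrac12\,2^{(i-J)/2}.\tag{5}$$

**Lemma 3.** *The last element $\hat f$ of a chain of least score satisfies*

$$\mathbb E\operatorname{err}(\hat f)-\inf_{h\in H}\operatorname{err}(h)\lesssim2^{-J/2}.$$

Proof in Appendix A.5. This is a chaining argument (see, e.g., Audibert and Bousquet, 2007). Chaining normally needs two-sided covers, and small ones need not exist here. However, a classifier with small deficit can differ much from $h$ only by being better than $h$. When this happens, the chain can stop.

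### 4.2 Sample complexity

Our main result follows.

**Theorem 2.** *Let $k=\min\{k_{\rm al},k_{\rm op}\}<\infty$ and $0<\varepsilon\le1/2$. In both VC and LIN, the sample complexity over $\mathcal P(k_{\rm al},k_{\rm op})$ is*

$$O\!\left(\frac{d\log(k/\varepsilon)}\varepsilon\right)\ \text{in the realizable case},\qquad O\!\left(\frac{d\log(2k)}{\varepsilon^2}\right)\ \text{in the agnostic case}.$$

*In LIN the learners are proper, and $|C|$ may be replaced by the number of extreme points of the convex hull of $C$.*

**Theorem 3.** *In LIN, let $d\ge3$, $k_{\rm al}\ge2$ and $k_{\rm op}\ge1$, and let $\varepsilon$ be below a universal constant. Both bounds of Theorem 2 are tight up to constant factors, even for improper learners. If $k_{\rm al}=k_{\rm op}=\infty$, both sample complexities are infinite.*

Proofs in Appendices A.6 and A.7. The hard instances use countably many points, so they also show tightness for VC. The excluded case $k_{\rm al}=1$ is robust learning, where the realizable rate is $\Theta(d/\varepsilon)$.

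**Consequences.** In standard strategic classification, it suffices to limit the options of *either* the positive users or the negative users. For linear classifiers, one side may have personal weighted $\ell_1$ costs while the other has arbitrary compact reach sets.

For a fully aligned population we may take $k=1$. The agnostic rate is then $\Theta(d/\varepsilon^2)$, the same as without strategic behavior. The realizable rate is $\Theta(d\log(1/\varepsilon)/\varepsilon)$. So in the realizable case, helpful users with two options each require more data than adversaries with unlimited options.

## 5 Noisy Labels as Side Information

Users who want correct predictions may be wrong about their labels. Both sides can then have unlimited options. Learning remains possible if each wish is at least as likely to be right as wrong, given what the user can reach.

**Corollary 1.** *In VC or LIN, consider all populations with $P(y=z\mid C,z)\ge1/2$ almost surely. Their agnostic sample complexity is $O(d\log(2/\varepsilon)/\varepsilon^2)$, with a proper learner in LIN.*

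The condition holds when every user asks for the label that is more likely given her information, provided this information includes her reach set. In the model of Levanon and Rosenfeld, users instead follow a noisy signal even when their features point the other way. This has an exact price.

**Corollary 2.** *In LIN with $d\ge3$, let $z=-y$ with probability $\eta\in(0,1/2]$, independently of $(C,y)$. Over all distributions of $(C,y)$, the minimax expected excess error with $m$ examples lies between $\eta(1-\eta)$ and $\eta(1-\eta)+O(\sqrt{d/m})$.*

Proofs in Appendix A.8.

## 6 Conclusions

Arbitrary costs prevent learning only when both aligned and opposed users have unboundedly many options. Otherwise the side with fewer options sets the sample complexity. For linear classifiers under aligned incentives, the max-margin principle survives once its norm is made polyhedral.

Our results are statistical. Lemma 1 reduces (1) to $m^{O(d)}$ convex programs for the 1-norm, but we do not claim efficient algorithms in high dimension. We also leave open the cases in which reach sets are unobserved at train time, or in which users respond to several past experiences at once.

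## A Proofs

### A.1 Two standard tools

**Lemma 4.** *For each $c\in[M]$, let $\xi_{c,1},\dots,\xi_{c,n}\in\{-1,0,1\}$ be i.i.d. with mean $\mu_c$, possibly conditionally on other data that may depend on $c$. For $0<\theta\le1/2$, let $W_c=\mu_c-\frac1n\sum_i(\xi_{c,i}+\theta\xi_{c,i}^2)$. Then*

$$\mathbb E\max_c\,(W_c)_+\le\frac{\ln(M+1)}{\theta n}.$$

*Proof.* For $|a|\le1/2$ we have $e^{-a-a^2}\le1-a$. So the conditional mean of $e^{\theta nW_c}$ is at most $e^{\theta n\mu_c}(1-\theta\mu_c)^n\le1$. By Jensen's inequality,

$$\exp\big(\theta n\,\mathbb E\max_c(W_c)_+\big)\le1+\sum_c\mathbb Ee^{\theta nW_c}\le M+1.\qquad∎$$

A *code* for samples of size $n$ is a rule that reads the users in a fixed set of at most $n/2$ positions and outputs a classifier. Whenever a code described below is undefined, it outputs a fixed member of $H$.

**Lemma 5.** *Fix $M$ codes and a classifier $h$. Suppose that, almost surely, $\hat f$ is the output of one of the codes and errs on at most $\tau n$ of the sample users on whom $h$ is correct. Then*

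$$\mathbb E\,\delta_h(\hat f)\le3\tau+\frac{4\ln(M+1)}n.$$

*Proof.* For each code $c$, fix $\lceil n/2\rceil$ positions that it does not read. At these positions, let $\xi_{c,i}$ indicate that its output errs while $h$ is correct. Given the users it reads, these indicators are i.i.d., and their mean is its deficit. For the code that outputs $\hat f$, their average is at most $2\tau$. Apply Lemma 4 with $\theta=1/2$. ∎

### A.2 Lemma 1

If $\hat w=0$, take $F$ and $B$ empty. Otherwise let $F$ be the face that contains $\hat w/\|\hat w\|$ in its relative interior. The cone over $F$ is a neighborhood of $\hat w$ in $V_F$, and on this cone the norm equals $\sigma_F$.

Let $I=\{i:g_i(\hat w)=1\}$. For $i\in I$ choose a subgradient $a_i$ of $g_i$ at $\hat w$, so that

$$g_i(\hat w+v)\ge1+a_i^\top v\quad\text{for all }v.\tag{6}$$

Consider the convex sets

$$Q=\{v\in V_F:v\prec_F0\},\qquad Q_i=\{v\in V_F:a_i^\top v\ge0\}\quad(i\in I).$$

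They have no common point. Indeed, suppose $v$ lies in all of them. For small $s>0$, the point $\hat w+sv$ satisfies the constraints in $I$ by (6), and the other constraints by continuity. It lies in the cone over $F$ and precedes $\hat w$ in $\prec_F$. So it has smaller norm than $\hat w$, or the same norm and an earlier lexicographic position. This contradicts the choice of $\hat w$.

By Helly's theorem, some $d+1$ or fewer of these sets have no common point. One of them is $Q$, since every $Q_i$ contains $0$. Let $B$ index the others, so $|B|\le d$. Every $v\prec_F0$ then has $a_i^\top v<0$ for some $i\in B$.

Now replace $v$ by $-v$. Every $v\succ_F0$ has $a_i^\top v>0$ for some $i\in B$, and hence $g_i(\hat w+v)>1$ by (6). So no point larger than $\hat w$ belongs to (2). The point $\hat w$ itself belongs to (2), because $B\subseteq I$. ∎

### A.3 Theorem 1

**Part (i).** Almost surely, a multiple of $w^*$ is feasible in (1). By Lemma 1, $h_{\hat w}$ is the output of one of at most $\Phi(em/d)^d$ codes, each given by a face and at most $d$ positions. It is correct on the whole sample. Apply Lemma 5 with $h=h_{w^*}$ and $\tau=0$.

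**Part (ii).** We plant many rare coincidences, in the manner of Shalev-Shwartz et al. (2010). Let $U$ be the unit ball and $N=m2^m$.

Klee (1959) proved that a convex body in $\mathbb R^d$, $d\ge3$, is a polytope if all its hyperplane sections through a given interior point are polytopes. So there is $a\neq0$ such that $U\cap a^\perp$ is not a polytope. As $c\downarrow0$, the sections $U\cap\{a^\top w=c\}$ converge to this set in Hausdorff distance.

A compact convex set is the closed convex hull of its exposed points. Also, a limit of polytopes with fewer than $N$ vertices is a polytope. Hence for some $c>0$ the section $A=U\cap\{a^\top w=c\}$ has $N$ distinct exposed points $p_1,\dots,p_N$.

The hyperplane $\{a^\top w=c\}$ misses the origin, so every affine function on it is the restriction of a linear one. Each exposed point lies in arbitrarily small caps of $A$. We can therefore choose vectors $x_1,\dots,x_N$ such that $x_j^\top p_j\ge1$ and the caps $\{w\in A:x_j^\top w\ge0\}$ are pairwise disjoint. Since $A$ is bounded, we can also choose $x_0$ such that $x_0^\top w<0$ on $A$, while $x_0^\top w^*>0$ at some point $w^*$ of the hyperplane.

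All users have $y=z=+1$. With probability $1/2$, the reach set is $\{a/c\}$. Otherwise it is $\{x_0\}\cup\{x_j:j\in R\}$, for a uniformly random subset $R\subseteq[N]$. The vector $w^*$ separates this population.

The sample contains a user of the first kind except with probability $2^{-m}$. Some index $j$ lies in all sampled sets $R$, except with probability at most $(1-2^{-m})^N\le2^{-m}$.

Suppose both events occur. Then $p_j$ is feasible in (1). So every solution $\hat w$ has $\|\hat w\|\le1$ and $a^\top\hat w\ge c$, and a positive multiple of $\hat w$ lies in $A$. It follows that $h_{\hat w}$ is negative on $x_0$, and positive on at most one of $x_1,\dots,x_N$. It therefore errs on at least half of the users of the second kind. ∎

### A.4 Lemma 2

Let $n=tD\ge2d$. We use the estimates $\ln(ekn/d)\lesssim\ln(2kt)$ and $d\ln(2kt)\lesssim D\ln(2t)$. In particular, (4) implies (3). Let $S$ be the sample, and let $S_h$ be the part of it on which $h$ is correct. None of the lists below depends on $h$.

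**LIN.** Let $h=h_{w^*}$. Reach sets are compact and $S_h$ is finite. So after raising the intercept of $w^*$ slightly and rescaling, we may assume that $\max_{x\in C}y\,{w^*}^\top x\ge1$ for each aligned user in $S_h$, and $\min_{x\in C}y\,{w^*}^\top x\ge1$ for each opposed one. These extrema are attained at extreme points of the convex hull of $C$, which belong to $C$. When there are at most $k$ extreme points, we number them lexicographically.

Suppose $k=k_{\rm op}$. For each aligned user in $S_h$, impose $g_u(w)\ge1$. For each opposed user in $S_h$, impose $yw^\top x\ge1$ at each of her extreme points. All left-hand sides are convex, and $w^*$ is feasible. By Lemma 1 with the 1-norm, a feasible point is determined by a face and at most $d$ constraints.

Suppose $k=k_{\rm al}$. For each aligned user in $S_h$, choose an extreme point $x$ with $y\,{w^*}^\top x\ge1$, and impose $yw^\top x\ge1$. For each opposed user in $S_h$, impose $\min_{x\in C}yw^\top x\ge1$. These constraints define closed convex sets that contain $w^*$. Let $\hat w$ be the point of least 2-norm in their intersection. Apply Helly's theorem to these sets together with the open ball $\{\|w\|_2<\|\hat w\|_2\}$. It yields at most $d$ constraints whose intersection has $\hat w$ as its unique point of least 2-norm.

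In both cases, a constraint is named by an element of $[n]\times[k]$. So we have at most $3^d(enk/d)^d$ codes, and one of them outputs a linear classifier that is correct on $S_h$. Let $\mathcal L$ consist of the outputs of all codes. Lemma 5 gives (4) for every $h$.

**VC, with $k=k_{\rm op}$.** Let $\tau=d/n$, $p=\tau/(2k)$ and $K=\lceil2k/\tau^2\rceil$. Call a user *small* if $|C|\le K$. All other users are aligned.

Independently for each $x\in\mathcal X$, mark $x$ with $+1$ with probability $p$, mark it with $-1$ with probability $p$, and otherwise leave it unmarked. For $g\in H$, let $\tilde g$ equal the mark on marked points and equal $g$ elsewhere.

The reach sets of the small sample users contain at most $nK$ points. For each labeling of these points by $H$, choose a representative $g\in H$ without looking at the marks, and put $\tilde g$ in $\mathcal L$. By Sauer's lemma, $\ln|\mathcal L|\le d\ln(enK/d)\lesssim d\ln(2kt)$.

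Fix $h$. Let $E_g$ be the set of small users on whose reach set $g$ and $h$ differ somewhere. The family $\{E_g:g\in H\}$ has at most $\Pi=(2enK/d)^d$ traces on any $2n$ users. We use the double-sample bound of Blumer et al. (1989): for $\alpha\ge8/n$, the sample misses some $E_g$ of mass above $\alpha$ with probability at most $2\Pi\,2^{-\alpha n/2}$. If $g$ is the representative of $h$, the sample misses $E_g$. Integrating over $\alpha$ gives $\mathbb E\,P(E_g)\lesssim d\ln(2kt)/n$.

Now take a user outside $E_g$ on whom $h$ is correct. We bound the probability, over the marks, that $\tilde g$ errs on her.

- If she is small and aligned, fix a point of $C$ where $g=y$. An error requires this point to be marked $-y$, which has probability $p\le\tau$.
- If she is opposed, then $g=y$ on all of $C$. An error requires some mark $-y$ in $C$, which has probability at most $kp\le\tau$.
- If she is not small, an error requires that no point of $C$ be marked $y$. This has probability at most $(1-p)^K\le e^{-1/\tau}\le\tau$.

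Hence $\mathbb E\,\delta_h(\tilde g)\le\mathbb E\,P(E_g)+\tau$, which gives (4) for every $h$.

**VC, with $k=k_{\rm al}$.** Say that $f$ *fits* a pair $(U,y)$ if $f=y$ on all of $U$. We use the realizable leave-one-out lemma of Hanneke and Shaeiri (2026):

> There is a map $\mathsf B$ from finite multisets of pairs to classifiers with the following property. If some member of $H$ fits all pairs of a multiset, then at most $60d$ of these pairs fail to be fitted by $\mathsf B$ applied to the remaining ones.

They state this for sets given by a perturbation map. To allow arbitrary sets, add one dummy point for each set and let all of $H$ be constant on these points. By exchangeability, given $s$ independent pairs from a distribution fitted by some $h\in H$, the output of $\mathsf B$ fails on a new pair with probability at most $60d/(s+1)$.

Fix an enumeration of $\mathcal X$. For $g\in H$, convert a user $u$ to a pair $u^g$ as follows. If $u$ is opposed, then $u^g=(C,y)$. If $u$ is aligned, then $u^g=(\{x\},y)$, where $x$ is the first point of $C$ with $g(x)=y$, or the first point of $C$ if there is none. Any classifier that fits $u^g$ is correct on $u$. If $g$ is correct on $u$, then $g$ fits $u^g$.

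*The rule for (4).* We enumerate labelings, as in Hopkins et al. (2022). Let $\mathcal L=\{\mathsf B(S^g):g\in H\}$. The converted sample $S^g$ depends on the values of $g$ at no more than $nk$ points, so $|\mathcal L|\le(enk/d)^d$. If $\operatorname{err}(h)=0$, then $S^h$ is an i.i.d. sample from a distribution fitted by $h$. Hence $\mathbb E\operatorname{err}(\mathsf B(S^h))\le60d/n$.

*The rule for (3).* We turn a weak learner into a compression scheme, as in David et al. (2016). Let $s=240d$ and $T=\lceil8\ln(2t)\rceil$. If $sT>n/2$, then $\ln(2t)/t$ is at least a universal constant, and any list with one element satisfies (3). So assume $sT\le n/2$.

An element $(i,j)\in[n]\times[k]$ names a pair. If user $i$ is opposed, the pair is $(C_i,y_i)$. Otherwise it consists of the $j$th point of $C_i$ and the label $y_i$. A code specifies $T$ multisets of $s$ such elements, applies $\mathsf B$ to each, and takes the majority vote. It reads at most $sT$ users. The number $M$ of codes satisfies

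$$\ln M\le sT\ln\frac{e(nk+s)}s\lesssim D\ln^2(2t).$$

Let $\mathcal L$ consist of their outputs.

We claim that some code errs on at most $n/(2t)$ users of $S_h$. Assume $S_h$ is nonempty, and consider the pairs $u^h$ for $u\in S_h$. All are fitted by $h$. So for every distribution on them, there is a multiset of $s$ of them on which the output of $\mathsf B$ has failure probability at most $1/4$. By the minimax theorem, there is a distribution on such multisets under which each pair is fitted with probability at least $3/4$.

Draw $T$ multisets independently from this distribution. By Hoeffding's inequality, a given pair is fitted by more than half of the resulting classifiers, except with probability $e^{-T/8}\le1/(2t)$. When this happens, their majority vote also fits the pair. Averaging proves the claim, and Lemma 5 gives (3). ∎

### A.5 Lemma 3

**Scores bound errors.** Condition on the lists. Define

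$$Z_0=\max_{f\in\mathcal L_0}\big(\operatorname{err}(f)-\widehat{\operatorname{err}}(f)-\theta_0\big)_+,$$

and, for $1\le i\le J$,

$$Z_i=\max_{f\in\mathcal L_{i-1},\,f'\in\mathcal L_i}\Big(\operatorname{err}(f')-\operatorname{err}(f)-\widehat{\operatorname{err}}(f')+\widehat{\operatorname{err}}(f)-\theta_i\hat\rho(f,f')\Big)_+.$$

Apply Lemma 4 with $\xi=\ell(f,u)$ for $Z_0$, and with $\xi=\ell(f',u)-\ell(f,u)$ for the others. Together with (3), this gives

$$\mathbb EZ_i\lesssim\frac{D(i+1)^2}{\theta_in}\lesssim2^{-J/2}(i+1)^22^{-i/2}.$$

By telescoping, the last element of any chain has error at most the chain's score plus $\theta_0+\sum_iZ_i$. Therefore

$$\mathbb E\operatorname{err}(\hat f)\le\mathbb E[\text{least score}]+O(2^{-J/2}).\tag{7}$$

**A chain with a small score.** Fix $h\in H$. Let $f_i\in\mathcal L_i$ have the least deficit relative to $h$, and call this deficit $\delta_i$. Let $j$ be the first index with $\operatorname{err}(f_j)\le\operatorname{err}(h)$, or $j=J$ if there is none. The chain $(f_0,\dots,f_j)$ does not depend on the second half of the sample.

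Let $\rho$ be the population version of $\hat\rho$. It satisfies the triangle inequality, and

$$\rho(f_i,h)=2\delta_i+\operatorname{err}(h)-\operatorname{err}(f_i).$$

Put $G=(\operatorname{err}(h)-\operatorname{err}(f_j))_+$. Then $\rho(f_i,h)\le2\delta_i$ for $i<j$, and $\rho(f_j,h)\le2\delta_j+G$. Given the lists, the expected score of this chain is thus at most

$$\operatorname{err}(f_j)+G+2\sum_{i=1}^J\theta_i(\delta_{i-1}+\delta_i).$$

We have $\operatorname{err}(f_j)+G=\max\{\operatorname{err}(f_j),\operatorname{err}(h)\}$. This is at most $\operatorname{err}(h)+\delta_J$, because $\operatorname{err}(f_j)>\operatorname{err}(h)$ forces $j=J$. By (3), $\mathbb E\delta_i\lesssim(i+1)^22^{-i}$. So the expected score exceeds $\operatorname{err}(h)$ by at most a constant times

$$(J+1)^22^{-J}+2^{-J/2}\sum_{i\ge1}(i+1)^22^{-i/2}\lesssim2^{-J/2}.$$

Combine this with (7) and take the infimum over $h$. ∎

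### A.6 Theorem 2

For the agnostic bound, apply Lemma 3 with $2^J$ of order $\varepsilon^{-2}$. This uses $O(D/\varepsilon^2)$ users.

For the realizable bound, build a list satisfying (4) from $n=tD$ users. Return its member of least empirical error on $n$ new users. If $\operatorname{err}(h)=0$, then $\delta_h(f)=\operatorname{err}(f)$. Lemma 4 with $\theta=1/2$ gives

$$\mathbb E\operatorname{err}(\hat f)\le\tfrac32\,\mathbb E\min_{f\in\mathcal L}\operatorname{err}(f)+\frac{2\,\mathbb E\ln(|\mathcal L|+1)}n\lesssim\frac{d\ln(2kt)}n.$$

Take $t=\lceil A\,d\ln(k/\varepsilon)/(\varepsilon D)\rceil$ for a large constant $A$. Then $n\lesssim A\,d\ln(k/\varepsilon)/\varepsilon$ and $\ln(2kt)\lesssim\ln A\cdot\ln(k/\varepsilon)$. The expected error is $O(\varepsilon\ln A/A)$, which is at most $\varepsilon$.

Both learners return a list member, so they are proper in LIN. The LIN lists use only the bound on the number of extreme points. ∎

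### A.7 Theorem 3

Identify $\mathcal X$ with $\mathbb R^{d-1}$, and fix $r=\lfloor(d-1)/2\rfloor\ge1$ mutually orthogonal planes through the origin.

**Dependence on $k$.** This is the binary-digit construction of Sabato and Tishby (2012) and Cohen et al. (2024). Let $q=\lfloor\log_2(2k)\rfloor$. In each plane, place $2^q$ points on the unit circle and index them by $\{0,1\}^q$. For each plane and each $b\in[q]$, define a type of user with $z=+1$, whose reach set consists of the points of that plane with $b$th digit $1$. These sets have $2^{q-1}\le k$ points, so every type is allowed with either label.

Choose one point $v_a$ in each plane $a$. Of all the placed points, the halfspace $\{x:(\sum_av_a)^\top x\ge1\}$ contains exactly the chosen ones. So halfspaces realize all $2^{rq}$ assignments of outcomes to the $rq$ types. Any classifier, proper or not, assigns one outcome to each type.

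We have thus embedded ordinary classification on $rq$ shattered points. The classical lower bounds (Anthony and Bartlett, 1999, Chapter 5) are $\Omega((rq-1)/\varepsilon)$ in the realizable case and $\Omega(rq/\varepsilon^2)$ in the agnostic case. They give $\Omega(d\log k/\varepsilon)$ and $\Omega(d\log(2k)/\varepsilon^2)$. If $k=\infty$, we may take $q$ arbitrarily large.

**Dependence on $\varepsilon$.** It remains to prove a realizable bound of $\Omega(d\log(1/\varepsilon)/\varepsilon)$. We use only aligned users with two options.

Let $N\ge2$ be even. In each plane, place unit vectors $p_0,\dots,p_N$, with $p_i$ at angle $i\pi N/(N+1)$. The edges $\{p_i,p_{i+1}\}$, with indices modulo $N+1$, form an odd cycle.

The vector $(-1)^ip_i$ has angle $-i\pi/(N+1)$, so these $N+1$ vectors lie in an open halfplane. Hence some line through the origin strictly separates the endpoints of every edge except $\{p_N,p_0\}$. By rotation, any edge can be the exception. By adding normal vectors across the planes, we can choose the exception separately in each plane.

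Choose a *hidden* edge uniformly and independently in each plane. A user has a uniformly random non-hidden edge as her reach set, and a uniformly random $y=z$. This population is strategically separable.

Every classifier gives the same label to both endpoints of some edge in each cycle. Fix one such edge per plane for the learner's output. If this edge is not hidden, it contributes $1/(2rN)$ to the error. Given the sample, the hidden edge of a plane is uniform among its unseen edges. So if a plane has at least two unseen edges, the learner's edge there is not hidden with probability at least $1/2$.

Let $Z$ count the unseen non-hidden edges of a given plane. If $m\le\frac12rN\ln N$, then

$$\mu=\mathbb EZ=N\Big(1-\frac1{rN}\Big)^m\ge Ne^{-2m/(rN)}\ge1.$$

The indicators summed in $Z$ are pairwise negatively correlated, so $\mathbb EZ^2\le\mu+\mu^2$. Hence $\Pr(Z\ge1)\ge\mu^2/\mathbb EZ^2\ge1/2$. Summing over the planes, the expected error is at least $1/(8N)$. Take $N$ to be the largest even integer below $1/(8\varepsilon)$. ∎

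### A.8 Corollaries 1 and 2

**Corollary 1.** Let $\omega=\mathbb E[yz\mid C,z]\in[0,1]$, and let $u'=(C,z,z)$. The loss $\ell(f,u')$ indicates that $f$ denies the user her wish, so

$$\operatorname{err}(f)=P(y\ne z)+\mathbb E\big[\omega\,\ell(f,u')\big].$$

Thus $\operatorname{err}(f)-\operatorname{err}(h)$ is at most the deficit of $f$ relative to $h$ under the law of $u'$. This law belongs to $\mathcal P(\infty,1)$.

Apply (4) to it, with $t$ a large constant multiple of $\varepsilon^{-2}$. The list has logarithmic size $O(d\log(2/\varepsilon))$, and its best member has expected error at most $\operatorname{err}(h)+\varepsilon/2$. Minimizing the empirical error over the list on $O(d\log(2/\varepsilon)/\varepsilon^2)$ new users adds at most $\varepsilon/2$ in expectation. ∎

**Corollary 2, upper bound.** Let $e_{\rm al}(f)$ and $e_{\rm op}(f)$ be the errors obtained by setting $z=y$ and $z=-y$, respectively, for all users. Then $e_{\rm al}\le e_{\rm op}\le1$ and $\operatorname{err}=(1-\eta)e_{\rm al}+\eta e_{\rm op}$.

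Overwrite $z$ in the sample in each of these two ways, and apply Theorem 2 with $k=1$. This yields classifiers $f_{\rm al}$ and $f_{\rm op}$. With $\alpha=O(\sqrt{d/m})$, every $h\in H$ satisfies

$$\mathbb E\operatorname{err}(f_{\rm al})\le(1-\eta)e_{\rm al}(h)+\eta+\alpha,\qquad\mathbb E\operatorname{err}(f_{\rm op})\le e_{\rm op}(h)+\alpha.$$

Output $f_{\rm al}$ with probability $1-\eta$, and $f_{\rm op}$ otherwise. The expected error is at most $\operatorname{err}(h)+\eta(1-\eta)+\alpha$.

**Corollary 2, lower bound.** Fix $\beta\in(0,1)$. Take points $v_1,\dots,v_N$ on a circle with center $o$, and a uniformly random hidden index $j$. With probability $\eta$, a user has $y=+1$ and can reach all $N+1$ points. Otherwise she has $y=-1$, and her reach set contains $o$ and each $v_i$ with $i\ne j$ independently with probability $1-\beta$.

A halfspace that contains only $v_j$ has error $\eta^2$. Consider a classifier with any other positive set among these points.

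- If the set is empty, its error is $\eta$.
- If the set contains all points, its error is $1-\eta\ge\eta$.
- Otherwise the set contains a point other than $v_j$, and its error is at least $\eta^2+(1-\eta)\eta(1-\beta)\ge\eta(1-\beta)$.

Given the sample, $j$ is uniform among the indices absent from all sampled negative reach sets. Given the number of negative users, each other index is absent independently with probability at least $\beta^m$. So, for fixed $m$ and $\beta$, the probability that any learner identifies $j$ tends to $0$ as $N\to\infty$. The minimax excess error is therefore at least $\eta(1-\beta)-\eta^2$. Let $\beta\to0$. ∎
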